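# Thresholding versus Randomized Padding in Noisy Side Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wagner, and Suh showed that when a side channel is observed without noise and the cost is staircase nondecreasing, mixing two deterministic schemes minimizes maximal leakage. Real attacks measure through noise and repeat the measurement. We determine how far determinism survives in that setting.

For one measurement under additive log-concave noise, with any prior and any staircase cost, a mixture of two threshold schemes is within one bit of optimal. For every such noise, one bit is the exact worst case. For $n$ Gaussian measurements and convex costs, the one-bit bound holds for every $n$.

For concave costs it fails. For a uniform input on an interval and $n$ Gaussian measurements, we find the optimal trade-off for every concave delay cost, up to absolute constant factors in cost and a constant number of bits. A single randomized scheme attains it. In particular, if at most a fixed fraction $p\le 1/8$ of responses may be delayed, the optimal leakage is $\frac32\log_2\ln n+O(1)$ bits, while the best deterministic scheme leaks $\frac12\log_2 n+O(1)$ bits.

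## 1 Introduction

A designer who cannot afford to close a timing channel has two common options. One is to round response times up to a few thresholds. The other is to add random delays, which are usually considered weak because an attacker can average them away [6].

Wu, Wagner, and Suh [1] gave this preference a rigorous basis. Under maximal leakage [2] and a broad class of costs, they proved that two deterministic schemes suffice for optimal protection. They also listed resistance to averaging among the benefits of such schemes.

Their model sets noise aside. This is safe, since noise cannot increase leakage, but it says nothing about which scheme is best once noise is present. Noise is also the reason that attackers average in the first place. We ask whether thresholding is still the right defense against noisy, repeated measurements. Our contributions are the following.

1. For one measurement under additive log-concave noise, we prove that mixing two threshold schemes loses at most one bit, for every prior and staircase cost. The constant is sharp for every log-concave noise.
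2. For $n$ Gaussian measurements and convex costs, we prove the same bound against all randomized schemes, including stateful ones. For general staircase costs the loss is at most $1+\frac12\log_2 n$ bits.
3. For $n$ Gaussian measurements, a uniform input and any concave delay cost, we characterize the optimal trade-off up to absolute constants. Here determinism can lose $\frac12\log_2 n-O(\log\log n)$ bits.
4. We construct a memoryless scheme that attains this trade-off for all concave delay costs at once. It uses occasional long delays to make the low-order moments of the output the same for all nearby inputs.

The last two results have a concrete consequence. Suppose the secret shifts the response time by at most $A$, the noise has standard deviation $\sigma$, and only a fraction $p\le1/8$ of responses may be delayed, with $p\sigma/A$ large. Every deterministic defense leaks two bits after $O(\sigma^2/A^2)$ measurements. The best randomized defense holds out for
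$$(\sigma/A)^2\exp\big(\Theta((p\sigma/A)^{2/3})\big)$$
measurements. Randomization thus turns a quadratic attack into a stretched-exponential one.

Sections 2 and 3 give the model and basic facts. Section 4 treats one measurement and Section 5 treats averaging. Section 6 presents the new scheme. Section 7 covers related work, including the statistical estimation result [3] in which the exponent $3/2$ first appeared. The remaining proofs are in Appendix A.

## 2 Threat Model and Mathematical Interpretation

### 2.1 Threat Model

We extend the passive model of [1] as follows.

- A secret produces an *intermediate* $X$, such as a running time.
- The victim responds $n$ times with the same intermediate.
- A *protection scheme* maps $X$ to outputs $Y_1,\dots,Y_n$. It may use private randomness and keep state.
- The adversary knows the scheme and sees $Z_i=Y_i+N_i$. The $N_i$ are i.i.d. with density $w$ and are independent of the intermediate and the outputs.
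- The designer knows $n$ and $w$.

### 2.2 Mathematical Interpretation of Noisy Side Channels

The alphabet $\mathcal X$ is a finite set or an interval, and $\mathcal Y$ is a closed subset of $\mathbb R$. All maps are assumed measurable.

**Definition 1. (Costs)** A cost $c(x,y)\in[0,\infty]$ is *staircase* if every $x$ has a *floor* $a_x\in\mathcal Y$ such that outputs below $a_x$ are forbidden and $c(x,\cdot)$ is nondecreasing on $[a_x,\infty)$. The cost of a scheme $\mathbf P$ is
$$\mathscr C(\mathbf P)=\frac1n\sum_{i=1}^n\mathbb E\,c(X,Y_i).$$

This class contains the staircase nondecreasing matrices of [1]. It also allows hard deadlines.

**Definition 2. (Types of Schemes)**

- A *scheme* is any conditional law of $(Y_1,\dots,Y_n)$ given $X$ that respects the floors.
- It is *memoryless* if the $Y_i$ are i.i.d. given $X$.
- It is *deterministic* if $Y_i=f_i(X)$. The maps may vary with $i$.
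- The *threshold scheme* of a closed set $S\subseteq\mathcal Y$ always outputs the least element of $S$ that is at least $a_X$.
- A *public mixture* draws a deterministic scheme independently of $X$ and reveals the choice. Its cost and exp-leak (defined next) are the averages of those of its components.

Revealing the choice can only help the adversary. Upper bounds for public mixtures therefore also hold when the choice is hidden.

## 3 Maximal Leakage with Noise

Let $G_x$ be the density of $(Z_1,\dots,Z_n)$ given $X=x$. The *exp-leak* of a scheme is
$$\mathscr L(\mathbf P)=\int\sup_x G_x(z)\,dz,$$
and its maximal leakage is $\log_2\mathscr L(\mathbf P)$ bits. Whatever the secret is, the observation multiplies the probability of guessing it by at most $\mathscr L(\mathbf P)$. Processing the observation cannot increase $\mathscr L$ [2].

We take $w$ to be log-concave and use its lower semicontinuous version, so that $\sup_xG_x$ is measurable. Shifting the noise changes nothing, so we place its mode at $0$. Let $h=\sup w$, let $l(v)$ be the length of the interval $\{w>v\}$, and set
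$$\kappa(g)=\int_0^h\min\{g,l(v)\}\,dv .$$
The function $\kappa$ is concave and nondecreasing. It satisfies $\kappa(g)/g\to h$ as $g\to0$ and $\kappa(g)\to1$ as $g\to\infty$.

**Lemma 1. (Deterministic Leakage)** *Let $n=1$. A deterministic scheme with range $s_1<\dots<s_k$ has exp-leak $1+\sum_j\kappa(s_{j+1}-s_j)$. For any set $S$ of diameter at most $D$, we have $\int\sup_{s\in S}w(z-s)\,dz\le1+hD$.*

*Proof.* The integral equals $\int_0^h|S+\{w>v\}|\,dv$. For a finite range the integrand is $l(v)+\sum_j\min\{s_{j+1}-s_j,l(v)\}$. In general it is at most $l(v)+D$. Finally, $\int_0^h l(v)\,dv=1$. ∎

**Lemma 2. (Estimation Bound)** *If $X$ is uniform on $[0,A]$, then every possibly randomized estimator $\hat X$ based on the observation satisfies $\Pr(|\hat X-X|\le s)\le 2s\,\mathscr L(\mathbf P)/A$.*

*Proof.* Fix the estimator's randomness. The probability equals $A^{-1}\iint G_x(z)\mathbf 1\{|\hat X(z)-x|\le s\}\,dx\,dz$. Replace $G_x$ by its supremum over $x$. ∎

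## 4 Optimal ML-Cost Trade-offs for One Measurement

### 4.1 Structural Result

**Theorem 1. (One-Bit Theorem)** *Let $n=1$ and let $w$ be any log-concave density.*

1. *For every prior, staircase cost and scheme $\mathbf P$, some public mixture of at most two threshold schemes has cost at most $\mathscr C(\mathbf P)$ and exp-leak at most $2\mathscr L(\mathbf P)$.*
2. *For every $\varepsilon>0$ there are finite alphabets, a prior, a staircase cost that is finite at and above the floors, and a scheme $\mathbf P$ such that every public mixture of cost at most $\mathscr C(\mathbf P)$ has exp-leak at least $(2-\varepsilon)\mathscr L(\mathbf P)$.*

The proof of part 1 builds two monotone functions from the envelope $\sup_xG_x$. Their difference bounds the mass that any input can place on an interval. Cutting both functions at randomly shifted integer levels produces the thresholds. The details are in Appendices A.1 and A.2.

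### 4.2 Implications of Theorem 1

First, the exact theorem of [1] does not extend to any log-concave noise. The worst-case price of determinism is zero without noise and exactly one bit with it, whatever the noise level.

Second, near-optimal protection remains easy to compute for finite alphabets. By Lemma 1, minimizing $\mathscr C+\alpha\mathscr L$ over threshold schemes is a shortest-path problem on $\mathcal Y$. The edge from $s$ to $s'$ has weight
$$\alpha\kappa(s'-s)+\sum_{x:\,s<a_x\le s'}\Pr(X=x)\,c(x,s').$$

## 5 Optimal ML-Cost Trade-offs under Averaging

From here on, the noise is Gaussian with variance $\sigma^2$ and $n$ is arbitrary.

### 5.1 Convex Costs

**Theorem 2. (Averaging Theorem)** *For every prior, staircase cost and scheme $\mathbf P$, some public mixture of at most two threshold schemes has cost at most $\mathscr C(\mathbf P)$ and exp-leak at most $2\sqrt n\,\mathscr L(\mathbf P)$. If $\mathcal Y=\mathbb R$ and every $c(x,\cdot)$ is convex on $[a_x,\infty)$, the bound improves to $2\mathscr L(\mathbf P)$.*

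The proof is in Appendix A.3. For expected delay, squared delay or hard deadlines, the theorem confirms the usual advice: no use of randomness or state gains more than one bit.

### 5.2 Concave Costs

Some costs are not convex. A delay may carry a fixed overhead, such as arming a timer. A service may also promise that most responses are not slowed at all.

**Definition 3. (Concave Delay Cost)** Let $X$ be uniform on $[0,A]$, let $\mathcal Y=\mathbb R$, and let $a_x=x$. Set $c(x,y)=\varphi(y-x)$, where $\varphi:[0,\infty)\to[0,\infty)$ is concave, nondecreasing and not identically zero, with $\varphi(0)=0$. A jump at $0$ is allowed. For a *resolution* $\delta\ge\sigma/\sqrt n$, define
$$\Lambda=\ln\Big(e+\frac{n\delta^2}{\sigma^2}\Big),\qquad \tau=\frac{\sigma}{\Lambda^{3/2}},\qquad \varphi_n(\delta)=\min\Big\{\varphi(\delta),\ \frac{\delta}{\tau}\varphi(\tau)\Big\}.$$

Thus $\varphi_n(\delta)=\varphi(\delta)$ when $\delta\ge\tau$. When $\delta\le\tau$, the cost is replaced by its chord on $[0,\tau]$. Finer resolutions than $\sigma/\sqrt n$ need no protection, because the unprotected channel has exp-leak $1+A\sqrt n/(\sigma\sqrt{2\pi})$.

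**Theorem 3. (Main Theorem)** *There is an absolute constant $K$ such that the following hold in the setting of Definition 3, for all $A$, $\sigma$, $n$, $\varphi$ and $\delta\ge\sigma/\sqrt n$.*

1. *Some memoryless scheme, which does not depend on $\varphi$, has exp-leak at most $2\lceil A/\delta\rceil$ and expected cost at most $K\varphi_n(\delta)$ at every input.*
2. *Every scheme with cost at most $\varphi_n(\delta)/4$ has exp-leak at least $A/(K\delta)$.*
3. *Every public mixture of deterministic schemes with cost at most $\varphi(\delta)/8$ has exp-leak at least $A/(K\delta)$.*

Thresholds at $\delta,2\delta,\dots$ give exp-leak at most $\lceil A/\delta\rceil$ at cost at most $\varphi(\delta)$. So an exp-leak of order $A/\delta$ has price of order $\varphi(\delta)$ without private randomness, and of order $\varphi_n(\delta)$ with it. Part 1 is proved in Section 6. Parts 2 and 3 are proved in Appendices A.4 and A.5.

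### 5.3 Implications of Theorem 3

For $\varphi(t)=\mathbf 1\{t>0\}$, the cost is the expected fraction of responses that are delayed.

**Corollary 4. (Delaying Few Responses)** *In the setting of Definition 3, let this fraction be limited to $p\in(0,1/8]$.*

1. *For fixed $A,\sigma,p$ and all large $n$, the least leakage of any scheme is*
$$\tfrac32\log_2\ln n+\log_2\frac{A}{p\sigma}+O(1).$$
*The least leakage of a public mixture is*
$$\tfrac12\log_2n+\log_2\frac A\sigma+O(1).$$
*Both error terms are bounded by absolute constants.*

2. *There is an absolute constant $K'$ such that the following hold whenever $p\sigma/A\ge K'$. Write $u=(p\sigma/A)^{2/3}$.*
   - *Some memoryless scheme leaks at most one bit for all $n\le(\sigma/A)^2e^{u/K'}$.*
   - *Every scheme leaks at least two bits if $n\ge(\sigma/A)^2e^{K'u}$.*
   - *Every public mixture leaks at least two bits if $n\ge K'(\sigma/A)^2$.*

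The proof is in Appendix A.6. Together with Theorem 2, part 1 shows that the worst-case price of determinism over staircase costs is $\frac12\log_2n-O(\log\log n)$ bits.

The separation does not depend on a jump in the cost. Take $\sigma=1$, $\delta=n^{-1/4}$ and $\varphi(t)=t^\alpha$ with $0<\alpha<1$. The deterministic price is of order $\delta^\alpha$, and the randomized price is of order $\delta(\ln n)^{3(1-\alpha)/2}$.

The scheme in Theorem 3.1 also keeps the mean delay small. It does not depend on $\varphi$, so taking $\varphi(t)=t$ shows that its mean delay is at most $K\delta$. Its guarantees hold for every prior on $[0,A]$, and they persist if further independent noise is added.

These results have limits. The constants in Theorem 3 are large, and we have not optimized them. Its lower bounds use the uniform prior. For repeated measurements we treat only Gaussian noise, and for costs that are neither convex nor concave we have only the general bound of Theorem 2. We do not claim that one bit is sharp for convex costs.

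## 6 A Moment-Matching Scheme

Thresholding hides a small shift in $x$ by adding a small delay to every response. The same mean can be reached by adding a long delay to a few responses, but this changes the variance. The variance can be corrected by further rare delays, and so on. Gaussian noise makes high moments very hard to estimate, so it suffices to correct about $\Lambda$ of them.

We rescale so that $\sigma=1$, and write $\gamma$ for the standard normal density. The Chebyshev polynomial $T_q$ satisfies
$$0\le1-T_q(v)\le2\quad(|v|\le1),\qquad 1-T_q(v)\le q^2(1-v)\quad(v\ge-1).\tag{1}$$
The second bound follows from $|T_q'|\le q^2$ on $[-1,1]$ and $T_q'\ge q^2$ on $[1,\infty)$.

### 6.1 Construction

**Lemma 3. (Derivative Rule)** *There is an absolute constant $K_1$ with the following property. For every integer $q\ge1$ and every $\tau_0>0$, some signed measure $\nu$ on $[\tau_0,(1+q^2)\tau_0]$ satisfies $\int t\,|\nu|(dt)\le K_1$ and*
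$$\int H\,d\nu=H'(0)\quad\text{for all polynomials $H$ of degree at most $q$.}$$

*Proof.* Both conditions are preserved by rescaling, so take $\tau_0=1$ and $J=[1,1+q^2]$. We first show that $|H'(0)|\le K_1$ whenever $\deg H\le q$ and $|H(t)|\le t$ on $J$.

The map $v(t)=1-2(t-1)/q^2$ sends $J$ onto $[-1,1]$. Define the polynomial
$$\omega(t)=\frac{1-T_q(v(t))}{2(t-1)},$$
which has degree $q-1$. By (1), $0\le\omega(t)\le\min\{1,1/(t-1)\}$ on $J$, and $\omega(0)\ge1$. Hence $|\omega|\le1$ and $|H\omega|\le2$ on $J$.

We use Bernstein's lemma [14]: a polynomial of degree at most $m$ bounded by $B$ on $[-1,1]$ is bounded by $Be^{m|\operatorname{Re}\xi|}$ at the point $\cosh\xi$. For complex $|t|\le1$, write $v(t)=\cosh\xi$. Then
$$\tfrac12(\operatorname{Re}\xi)^2\le\cosh(\operatorname{Re}\xi)-1\le|v(t)-1|\le4/q^2 .$$
Both $\omega$ and $H\omega$ have degree at most $2q$, so both are bounded by $2e^{4\sqrt2}$ on the unit disk. By Cauchy's estimate, the same bound holds for their derivatives at $0$. Since $\omega(0)\ge1$, the quotient rule bounds $|H'(0)|$ by an absolute constant $K_1$.

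The functional $H(t)/t\mapsto H'(0)$ therefore has norm at most $K_1$ on a subspace of $C(J)$. By the Hahn–Banach and Riesz theorems, it is represented by a measure $\mu$ of total variation at most $K_1$. Take $\nu(dt)=\mu(dt)/t$. ∎

Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition. Taking $H=1$ shows that $\nu^+$ and $\nu^-$ have the same mass $b$. Let $\nu^\pm_u$ denote $\nu^\pm$ translated by $u$, and let $\mathbf e_x$ be the unit mass at $x$.

**Definition 4. (Moment-Matching Scheme)** Let $\tau_0=q^{-3/2}/6$ and $\delta\le\tau_0$. Cover $[0,A]$ by $\lceil A/\delta\rceil$ consecutive cells of length $\delta$. For $x$ in the cell $[r,r+\delta]$, draw each output independently from
$$P_x=\frac1{1+b\delta}\Big(\mathbf e_x+\int_x^{r+\delta}\nu^+_u\,du+\int_r^x\nu^-_u\,du\Big).$$

This is a probability measure. It is supported on $[x,\infty)$, because $\nu$ is supported on $[\tau_0,\infty)$ and $r+\tau_0\ge x$.

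### 6.2 Cost and Leakage of the Scheme

**Lemma 4. (Cost and Leakage)** *At every input, the scheme has expected cost at most $2K_1\delta\,\varphi(\tau_0)/\tau_0$. Its exp-leak is at most*
$$\lceil A/\delta\rceil\big(1+6K_1\,\delta\sqrt n\,q^{3/2}e^{-q/2}\big).$$

*Proof.* A point $t$ in the support of $\nu$ produces a delay of at most $t+\delta\le2t$. By concavity, $\varphi(2t)\le2t\,\varphi(\tau_0)/\tau_0$. Integrating against $|\nu|$ and over a range of $u$ of length $\delta$ gives the cost bound.

For the leakage, fix a cell. Let $g_x=P_x*\gamma$, $a=1/(1+b\delta)$ and $\zeta=z-x$. Then
$$\partial_xg_x(z)=a\Big(\partial_t\gamma(\zeta-t)\big|_{t=0}-\int\gamma(\zeta-t)\,\nu(dt)\Big).$$
Expand $\gamma(\zeta-t)=\gamma(\zeta)\sum_kt^k\mathrm{He}_k(\zeta)/k!$ in Hermite polynomials. By Lemma 3, the terms with $k\le q$ cancel. Writing $\mu_k=\int t^k\,d\nu$, we get
$$\partial_xg_x(z)=-a\,\gamma(\zeta)\sum_{k>q}\frac{\mu_k}{k!}\mathrm{He}_k(\zeta).$$

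The measure $\nu$ has total variation at most $K_1/\tau_0$, and its support lies in $[0,\sqrt q/3]$. Also $g_x(z)\ge a\gamma(\zeta)$. Orthogonality and $k!\ge(k/e)^k$ now bound the Fisher information:
$$I(x)=\int\frac{(\partial_xg_x)^2}{g_x}\le\sum_{k>q}\frac{\mu_k^2}{k!}\le\frac{K_1^2}{\tau_0^2}\sum_{k>q}\Big(\frac e9\Big)^k\le\frac{K_1^2}{\tau_0^2}e^{-q}.$$

The score of $G_x=g_x^{\otimes n}$ is a sum of $n$ independent centered terms. Hence $\int|\partial_xG_x|\,dz\le\sqrt{nI(x)}$. On the cell,
$$\sup_xG_x\le G_r+\int_r^{r+\delta}|\partial_xG_x|\,dx .$$
Integrate over $z$ and sum over the cells. ∎

*Proof of Theorem 3.1.* Take $q=\lceil K_2\Lambda\rceil$, where $K_2\ge2$ is an absolute constant such that $6K_1q^{3/2}e^{-q/4}\le1$ for all $q\ge K_2$. Then $\tau_0\le\tau\le K_3\tau_0$ for an absolute constant $K_3$.

Suppose $\delta\le\tau_0$, and use Definition 4. Since $\delta\sqrt n\le e^{\Lambda/2}\le e^{q/4}$, Lemma 4 gives exp-leak at most $2\lceil A/\delta\rceil$. The cost is at most
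$$2K_1K_3\,\delta\varphi(\tau)/\tau=2K_1K_3\,\varphi_n(\delta).$$

Suppose $\delta>\tau_0$, and use thresholds at $\delta,2\delta,\dots$. The cost is at most $\varphi(\delta)$. This equals $\varphi_n(\delta)$ if $\delta\ge\tau$. Otherwise it is at most $\varphi(\tau)=(\tau/\delta)\varphi_n(\delta)\le K_3\varphi_n(\delta)$. ∎

## 7 Related Work

The closest work is [1], which treats one noiseless observation. The optimization there is a facility location relaxation, and related integrality results go back to Kolen [12]. Rounding at randomly shifted integer levels is a standard technique; see [13]. The new step in Theorem 1 is the pair of envelope functions, which lets this rounding work through a noisy channel.

Bucketing against repeated timing measurements was analyzed by Köpf and Dürmuth [7] and by Köpf and Smith [8]. Optimal padding under size constraints is studied in [9, 10]. Pääkkönen [11] optimizes an additive mask for maximal leakage under an absolute-moment budget. To our knowledge, none of these works compares deterministic with arbitrary randomized padding under measurement noise.

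Theorem 3 owes most to Carpentier, Delattre, Roquain, and Verzelen [3]. They estimate the mean of $n$ Gaussian samples of which at most $k$ have been shifted upward. For $\sqrt n\lesssim k\le n/2$, they show that the minimax error has order $(k/n)\log^{-3/2}(k^2/n)$. The exponent $3/2$ is theirs. So is the use of Chebyshev polynomials in $e^{-\lambda t}$, which we adapt in Appendix A.4.

A minimax lower bound only needs to confuse two parameter values. A protection scheme must hide a whole interval of values at once, under a supremum over inputs. Definition 4 does this, and it is optimal up to constants for every concave delay cost.

Bounding the distance between Gaussian mixtures by moment matching and Hermite expansions is classical; see Cai and Low [4]. Equalizing moments so that noise amplifies security is also the principle behind masking [5]. Here it is achieved with nonnegative delays alone.

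## References

1. B. Wu, A. B. Wagner, G. E. Suh. A case for maximal leakage as a side channel leakage metric. arXiv:2004.08035, 2020.
2. I. Issa, A. B. Wagner, S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory* 66(3), 2020.
3. A. Carpentier, S. Delattre, E. Roquain, N. Verzelen. Estimating minimum effect with outlier selection. *Ann. Statist.* 49(1), 2021.
4. T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39(2), 2011.
5. S. Chari, C. S. Jutla, J. R. Rao, P. Rohatgi. Towards sound approaches to counteract power-analysis attacks. CRYPTO 1999.
6. P. Kocher. Timing attacks on implementations of Diffie-Hellman, RSA, DSS, and other systems. CRYPTO 1996.
7. B. Köpf, M. Dürmuth. A provably secure and efficient countermeasure against timing attacks. CSF 2009.
8. B. Köpf, G. Smith. Vulnerability bounds and leakage resilience of blinded cryptography under timing attacks. CSF 2010.
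9. A. C. Reed, M. K. Reiter. Optimally hiding object sizes with constrained padding. arXiv:2108.01753, 2021.
10. S. Simon, C. Petrui, C. Pinzón, C. Palamidessi. Minimizing information leakage under padding constraints. arXiv:2209.04379, 2022.
11. J. Pääkkönen. Uniform noise minimises maximal leakage under an absolute-moment budget: a Hartley-type law. arXiv:2612.01399, 2026.
12. A. Kolen. Solving covering problems and the uncapacitated plant location problem on trees. *European J. Oper. Res.* 12, 1983.
13. D. Bertsimas, C.-P. Teo, R. Vohra. On dependent randomized rounding algorithms. *Oper. Res. Lett.* 24, 1999.
14. R. A. DeVore, G. G. Lorentz. *Constructive Approximation.* Springer, 1993.

## Appendix A: Proofs

### A.1 Proof of Theorem 1.1

We may assume that $\mathscr C(\mathbf P)$ and $L=\mathscr L(\mathbf P)$ are finite. Let $P_x$ be the law of $Y$ given $X=x$.

**Definition 5. (Envelope Functions)** Let $m=\sup_xG_x$ and $Q(y)=\int_{-\infty}^ym$. Let $w_-$ and $w_+$ be the masses of $w$ on the negative and positive half-lines. Define
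$$\Psi^-(a)=\sup_{a'<a}\Big(Q(a')-\frac{w_-}{h}m(a')\Big),\qquad \Psi^+(b)=\inf_{b'>b}\Big(Q(b')+\frac{w_+}{h}m(b')\Big).$$

Both functions are nondecreasing, and $\Psi^+$ is right-continuous. Since $m$ is integrable, it has limit inferior $0$ at both ends of the line. It follows that
$$0\le\Psi^-\le Q\le\Psi^+\le L,\qquad \Psi^+(-\infty)=0 .$$
At every point where both functions are continuous, $\Psi^+-\Psi^-\le(w_++w_-)m/h=m/h$. Therefore
$$\int(\Psi^+-\Psi^-)\le L/h.\tag{2}$$

**Lemma 5. (Interval Lemma)** *For all $x$ and all $a\le b$, we have $P_x([a,b])\le\Psi^+(b)-\Psi^-(a)$.*

*Proof.* Log-concavity gives $h\,w(s+t)\le w(s)w(t)$ whenever $s$ and $t$ are nonzero and have the same sign. Let $a'<a\le y\le b<b'$. Apply this inequality to the parts of $\int w(z-y)\,dz=1$ that lie to the left of $a'$ and to the right of $b'$. We obtain
$$1\le\int_{a'}^{b'}w(z-y)\,dz+\frac{w_-}{h}w(a'-y)+\frac{w_+}{h}w(b'-y).$$
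Integrate over $y\in[a,b]$ against $P_x$, use $P_x*w\le m$, and optimize over $a'$ and $b'$. ∎

**Definition 6. (Rounding Procedure)** Draw $V$ uniformly from $[0,1]$, and call the points of $V+\mathbb Z$ *levels*. Let $t(x)$ be the least level strictly above $\Psi^-(a_x)$. Put
$$b_t=\min\{y\in\mathcal Y:\Psi^+(y)\ge t\},\qquad f_V(x)=\max\{a_x,b_{t(x)}\}.$$

We check that this is well defined. Let $L'=\sup_{y\in\mathcal Y}\Psi^+(y)$. Lemma 5 gives $\Psi^-(a_x)+1\le L'$ for every $x$. Almost surely $L'$ is not a level, and then $0<t(x)<L'$ for all $x$. The set defining $b_{t(x)}$ is then nonempty, closed and bounded below.

**Lemma 6. (Rounding Properties)** *We have $\mathbb E\,\mathscr C(f_V)\le\mathscr C(\mathbf P)$ and $\mathbb E\,\mathscr L(f_V)\le2L$.*

*Proof.* The difference $t(x)-\Psi^-(a_x)$ is uniform on $(0,1]$. For $b\in\mathcal Y$ with $b\ge a_x$, Lemma 5 gives
$$\Pr(f_V(x)\le b)=\min\{1,\Psi^+(b)-\Psi^-(a_x)\}\ge P_x([a_x,b]).$$
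So $f_V(x)$ is stochastically smaller than $P_x$. The cost bound follows because $c(x,\cdot)$ is nondecreasing.

Next fix a level $t$, and let $J_t=\{y\in\mathbb R:\Psi^-(y)<t\le\Psi^+(y)\}$. An input with $t(x)=t$ is mapped either to $b_t$ or to $a_x>b_t$. In the second case $[b_t,a_x]\subseteq J_t$. The outputs belonging to level $t$ therefore have diameter at most $|J_t|$. By Lemma 1,
$$\mathscr L(f_V)\le\sum_{t\in(V+\mathbb Z)\cap(0,L)}(1+h|J_t|).$$
The expectation of the right side is
$$L+h\int_0^L|J_t|\,dt=L+h\int(\Psi^+-\Psi^-),$$
which is at most $2L$ by (2). ∎

*Proof of Theorem 1.1.* Replace $f_V$ by the threshold scheme of the closure of its range. No output increases, and the leakage bound in Lemma 6 still applies.

The mean of the random pair $(\mathscr C,\mathscr L)$ lies in the convex hull of its values. By Carathéodory's theorem, it lies in a triangle spanned by three of them. Decreasing the cost coordinate until we reach an edge of this triangle gives the required mixture of two schemes. ∎

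### A.2 Proof of Theorem 1.2

Rescale so that $h=1$. Let $\eta>0$, and let $A>R\ge1$ be multiples of $\eta$. Take $\mathcal Y=\eta\mathbb Z\cap[0,A+R]$.

At each of the $M=A/\eta+1$ points $u\in\eta\mathbb Z\cap[0,A]$, place two inputs with floor $u$. The prior is uniform on all $2M$ inputs. Type 1 has cost $B\,\mathbf 1\{y>u+R\}$, where $B$ is large. Type 2 has cost $\mathbf 1\{y>u\}$.

**The randomized scheme.** Send a type 1 input uniformly to $\{u+\eta,\dots,u+R\}$. Send a type 2 input to $u$ with probability $1/R$, and to $A+R$ otherwise. The cost is $(1-1/R)/2$.

By unimodality, $\sum_jw(z-j\eta)\le1+1/\eta$. On $[0,A+R]$, the envelope is therefore at most $(1+\eta)/R+w(z-A-R)$. Outside this interval it has integral at most $1$. Hence
$$\mathscr L(\mathbf P)\le(1+\eta)(A+R)/R+2.\tag{3}$$

**Public mixtures.** Consider a public mixture of no greater cost, and let $S$ be the range of the scheme that it draws. Let $E$ be the event that no type 1 input is delayed by more than $R$. Then $\Pr(E^c)\le M/B$. On average, at least $M/R$ type 2 inputs are not delayed, so
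$$\mathbb E[|S|\mathbf 1_E]\ge M/R-M^2/B .$$

On $E$, consecutive gaps of $S$ lie in $[\eta,R+\eta]$, and they sum to at least $A-R$. Let $\beta=(\kappa(R+\eta)-\kappa(\eta))/R$. By concavity, $\kappa(g)\ge\kappa(\eta)+\beta(g-\eta)$ for each such gap $g$, and $0\le\kappa(\eta)-\beta\eta\le1$. By Lemma 1, the exp-leak on $E$ is at least
$$|S|(\kappa(\eta)-\beta\eta)+\beta(A-R).$$

Take expectations and divide by (3). Let $B\to\infty$ and then $A\to\infty$. The resulting lower bound on the ratio tends to
$$\frac{\kappa(\eta)/\eta-\beta+\beta R}{1+\eta}.$$
This tends to $2$ as $\eta\to0$ and $R\to\infty$. ∎

### A.3 Proof of Theorem 2

Under a threshold scheme, the sample mean is a sufficient statistic. The exp-leak with $n$ measurements therefore equals the exp-leak with one measurement of variance $\sigma^2/n$.

For a general staircase cost, let the adversary keep only $Z_I$, where the index $I$ is uniformly random. The one-measurement scheme $X\mapsto Y_I$ has cost $\mathscr C(\mathbf P)$ and exp-leak at most $\mathscr L(\mathbf P)$. Apply Theorem 1.1 to it. The Gaussian density of variance $\sigma^2/n$ is pointwise at most $\sqrt n$ times that of variance $\sigma^2$. This gives the bound $2\sqrt n\,\mathscr L(\mathbf P)$.

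For a convex cost, let the adversary keep only the sample mean. This is one measurement of $\bar Y=\frac1n\sum_iY_i$ with noise variance $\sigma^2/n$. The scheme $X\mapsto\bar Y$ respects the floors and has exp-leak at most $\mathscr L(\mathbf P)$. By convexity, its cost is at most $\mathscr C(\mathbf P)$. Apply Theorem 1.1 with this noise. ∎

### A.4 Proof of Theorem 3.2

Rescale so that $\sigma=1$. Then $\tau\le1$ and $\delta\sqrt n\ge1$. Put $\Delta_i=Y_i-X\ge0$, $\rho=\max\{\delta,\tau\}$ and $s=600\delta$.

We have $\varphi_n(\delta)=\delta\varphi(\rho)/\rho$. Concavity and monotonicity give $\min\{t,\rho\}\le\rho\,\varphi(t)/\varphi(\rho)$ for all $t\ge0$. By the cost assumption and Markov's inequality, with probability at least $1/2$,
$$\frac1n\sum_i\min\{\Delta_i,\rho\}\le\frac\delta2.\tag{4}$$
When (4) holds, at least half of the $\Delta_i$ are at most $\rho$.

Condition on $X=x$ and on delays that satisfy (4). We construct an estimator, not depending on $x$ or the delays, that is within $2s$ of $x$ with conditional probability at least $1/3$. Lemma 2 then gives $\mathscr L(\mathbf P)\ge A/(24s)$, which proves the claim.

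**Case $s>1$.** Here $\rho\le s$. Output $Z_I$ for a uniformly random index $I$. With probability at least $\frac12\cdot\frac23$, both $\Delta_I\le s$ and $|N_I|\le1$.

**Case $s\le1$.** Let $q=\lceil\Lambda/10\rceil$, $\lambda=q^{-1/2}/2$ and $\tau_1=q^{-3/2}$. Then $\tau_1\le\min\{1,32\tau\}$. Define
$$F(t)=1-T_q(2e^{-\lambda t}-1)=\sum_{j=0}^qb_je^{-j\lambda t}.$$
By (1), $F(t)\ge0$ for $t\ge0$, and $F(t)\le\min\{2,t/\tau_1\}$ for all real $t$. The polynomial $T_q(2v-1)$ has only positive roots, so its coefficients alternate in sign. Hence $\sum_j|b_j|\le1+T_q(3)\le7^q$.

Set
$$M(u)=\frac1n\sum_iF(Y_i-u),\qquad \hat M(u)=\frac1n\sum_i\sum_jb_j\,e^{-j\lambda(Z_i-u)-j^2\lambda^2/2}.$$
The adversary can compute $\hat M$. Let $\theta=s/(10\tau_1)$, so that $\theta\ge60\delta$. The estimator is
$$\hat X=\inf\{u:\hat M(u)<-\theta\},$$
or $0$ if this set is empty.

We first locate the sign change of $M$. For $u\le x$ we have $M(u)\ge0$. At $u=x+s$, a term with $\Delta_i\le\rho$ satisfies $\tau_1F(\Delta_i-s)\le\Delta_i-s$. Every other term satisfies $\tau_1F(\Delta_i-s)\le2\tau_1\le64\rho$. By (4),
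$$\tau_1M(x+s)\le-\frac s2+32\delta\le-\frac s4 .$$
Thus $M(x+s)<-2\theta$.

We next bound the fluctuation. We have $\hat M(u)-M(u)=\sum_jb_je^{j\lambda(u-x)}\xi_j$, where
$$\xi_j=\frac1n\sum_ie^{-j\lambda\Delta_i}\big(e^{-j\lambda N_i-j^2\lambda^2/2}-1\big).$$
The summands are independent and centered, so $\mathbb E\,\xi_j^2\le e^{j^2\lambda^2}/n\le e^{q/4}/n$. For $u\le x+s$ we have $e^{j\lambda(u-x)}\le e^{q/2}$. Therefore
$$\mathbb E\sup_{u\le x+s}|\hat M(u)-M(u)|\le\frac{(7e^{5/8})^q}{\sqrt n}\le\frac{14^q}{\sqrt n}\le\frac{14e^{\Lambda/2}}{\sqrt n}\le28\delta .$$

With probability at least $1/2$, this supremum is at most $\theta$. On that event, $\hat M(u)\ge-\theta$ for all $u\le x$, and $\hat M(x+s)<-\theta$. Hence $\hat X\in[x,x+s]$. ∎

### A.5 Proof of Theorem 3.3

Rescale so that $\sigma=1$. For a deterministic scheme $f=(f_1,\dots,f_n)$, call $x$ *good* if $f_i(x)-x\le\delta$ for at least $3n/4$ indices $i$. Let $\Gamma_f$ be the set of good inputs. The cost assumption and Markov's inequality give $\mathbb E|\Gamma_f|\ge A/2$.

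Choose a maximal $16\delta$-separated subset of $\Gamma_f$. It has at least $|\Gamma_f|/(32\delta)$ points. Let $x$ and $x'$ be two of them that are $j$ places apart in increasing order. At least half of the coordinates satisfy
$$|f_i(x)-f_i(x')|\ge|x-x'|-\delta\ge8j\delta .$$
Hence $\|f(x)-f(x')\|^2\ge32j^2n\delta^2\ge32j^2$.

Decode to the nearest of the chosen vectors $f(x)$. Given $x$, the probability that $f(x')$ is at least as close as $f(x)$ is at most $\exp(-\|f(x)-f(x')\|^2/8)\le e^{-4j^2}$. The total error probability is thus at most $2\sum_{j\ge1}e^{-4j^2}<1/2$.

The decoding regions are disjoint, so $\mathscr L(f)$ is at least the sum of the success probabilities. This gives $\mathscr L(f)\ge|\Gamma_f|/(64\delta)$. Averaging over $f$ gives the bound $A/(128\delta)$. ∎

### A.6 Proof of Corollary 4

Here $\varphi(\delta)=1$ and $\varphi_n(\delta)=\min\{1,\delta\Lambda^{3/2}/\sigma\}$. We may assume $K\ge1$.

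**Part 1.** Apply Theorem 3.1 with $\delta=p\sigma/(2K(\ln n)^{3/2})$, and Theorem 3.2 with $\delta=5p\sigma/(\ln n)^{3/2}$. In both cases $\Lambda/\ln n\to1$, so the cost conditions hold for large $n$. For public mixtures, apply Theorem 3.3 with $\delta=\sigma/\sqrt n$. The unprotected channel gives the matching upper bound.

**Part 2.** Take $\delta=A$ and $n_0=\lceil(\sigma/A)^2e^{u/K'}\rceil$. Then $\Lambda\le u/K'+2$. For large $K'$ this is at most $u/K^{2/3}$, so $K\varphi_{n_0}(A)\le p$. Theorem 3.1 gives a memoryless scheme with exp-leak at most $2$ at $n_0$ measurements. It leaks no more with fewer measurements.

For the lower bounds, take $\delta=A/(4K)$. If $n\ge(\sigma/A)^2e^{K'u}$ and $K'$ is large, then $\delta\ge\sigma/\sqrt n$ and $\Lambda\ge K'u/2$. Hence $\varphi_n(\delta)\ge4p$, and Theorem 3.2 gives exp-leak at least $4$. For public mixtures, Theorem 3.3 gives the same conclusion as soon as $n\ge16K^2(\sigma/A)^2$. ∎
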